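\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}

\newcommand{\PWL}{\textbf{PWL}}
\newcommand{\LSSJ}{\textbf{LSSJ}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\Rank}{rank}

\title{Minimal Realizations of Piecewise-Linear Systems:\\
A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper concerns the piecewise-linear systems of Westra, Petreczky and
Peeters. These are autonomous continuous-time systems with finitely many affine
modes and free non-Zeno switching, in which a switch resets the state to any
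designated initial state of the new mode. We give a short proof that every
output of such a system has a minimal realization which is linear, has one mode,
and is span-reachable and observable. The original theorem also asserts that
span-reachability and observability make a one-mode linear realization of a
given output minimal. We show that this is false as stated, and that it becomes
an exact characterization once only the initial states used by the output are
counted. The proof takes a basis of the span of the right derivatives of the
output components and uses it as the state trajectory.
\end{abstract}

\section{Introduction}

This paper revisits the minimality theorem for the piecewise-linear systems
(\PWL{s}) of \citet{WPP}. A \PWL\ has finitely many affine modes and no input.
Its switching is unconstrained, except that switching times may not accumulate,
and each switch restarts the system from one of the designated initial states of
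the new mode.

\medskip\noindent\textbf{Contribution of the paper}\quad
Theorem~1 of \citet{WPP} makes three assertions about a function $f$ which is an
output of some \PWL.
\begin{itemize}
\item[(A)] Among the minimal \PWL\ realizations of $f$ there is a span-reachable
and observable linear system with one mode.
\item[(B)] Every minimal one-mode linear realization of $f$ is span-reachable
and observable.
\item[(C)] Every span-reachable and observable one-mode linear realization of
$f$ is minimal.
\end{itemize}
We give a short, self-contained proof of (A) and (B), with no additional
hypothesis. Assertion (C) cannot be proved as stated, because the system may
have initial states which $f$ never uses; Example~\ref{ex} is a counterexample.
In its place we prove a necessary and sufficient condition: the realization is
minimal exactly when it is observable and span-reachable \emph{from the initial
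states used in generating $f$}.

The same argument yields the Hankel-rank criterion for realizability. It also
shows that (A), (B) and (C) all hold, with the original notion of
span-reachability, when the object to be realized is the set of all outputs of a
\PWL.

\medskip\noindent\textbf{Motivation}\quad
The theorem explains why the number of modes of a \PWL\ cannot be recovered from
its outputs without further constraints. The reason can be stated without
transforming any system. The indicator function of a mode has right derivative
zero, even at the switching times. So the right derivative does not see
switches, and all right derivatives of the output components stay in one
finite-dimensional space of functions. Any basis of their span satisfies a
single linear differential equation, and is therefore already the state
trajectory of a one-mode system.

\medskip\noindent\textbf{Related work}\quad
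The argument of \citet{WPP} passes through four successive systems. It removes
the affine terms, forms the block-diagonal sum of the modes, restricts to the
reachable subspace, and factors out the unobservable subspace. It then selects a
realization of least dimension, and it gives no argument for (C).

A second route builds a realization on the column space of a Hankel-matrix, or
on a space of shifted responses. It goes back to \citet{HoKalman}; see also
\citet{Fuhrmann}. \citet{WPP} sketch it for their Theorem~2, relying on the
reduction to one mode. Related minimality theorems for families of input-output
maps are due to \citet{Sontag79} and \citet{Petreczky}; see
\citet[Theorem~2.1]{PORD} for a recent statement. In those theories each initial
state is attached to one of the maps being realized, so the obstruction to (C)
does not arise.

The ideas we use are classical. Our space of functions is a version of the
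\emph{observation space}, from which realizations are constructed in Sontag's
1976 thesis \citep[revised as][]{Sontag26}; for continuous time see
\citet{WangSontag}. Obtaining a state by differentiating the external signal is
the idea behind the state maps of \citet{RW}. The bookkeeping in
Proposition~\ref{prop:lower} corresponds to the first two transformations of
\citet{WPP}.

The simplification comes from applying these ideas to the whole, possibly
discontinuous, output at once. The proof of Theorem~\ref{theo:min} then needs no
intermediate systems, no quotient spaces and no Hankel-matrix, and the
constructed system reproduces $f$ by definition. We are not aware of an earlier
correction of (C).

\medskip\noindent\textbf{Outline of the paper}\quad
\S\ref{sect:pwl} recalls the system class. In \S\ref{sect:real} we prove the
minimality theorem, and then treat existence of a realization and minimality for
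the set of all outputs.

\medskip\noindent\textbf{Notation}\quad
Time runs over $T=[0,+\infty)$, and $\N=\{0,1,2,\ldots\}$. The components of
$f:T\to\R^p$ are $f_1,\ldots,f_p$. The symbol $\partial$ stands for the
\emph{right} derivative with respect to time.

\section{Piecewise-linear systems (PWL)}
\label{sect:pwl}

The definitions in this section are those of \citet{WPP}.

\begin{Definition}[PWL]
A \PWL\ $\Sigma$ consists of a finite nonempty set $Q$ of modes and, for each
$q\in Q$, of the data
\[
 A_q\in\R^{n_q\times n_q},\quad a_q\in\R^{n_q},\quad
 C_q\in\R^{p\times n_q},\quad c_q\in\R^p,\quad
 \X_{q,0}\subseteq\R^{n_q}.
\]
The elements of $\X_{q,0}$ are the \emph{initial states} of mode $q$. The system
is \emph{linear} if all $a_q$ and $c_q$ vanish, and \emph{affine} otherwise.
\end{Definition}
We admit $n_q=0$, since the zero output needs no state.

\begin{Definition}[Trajectories]
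A \emph{time event sequence} is a sequence $0=t_0<t_1<\cdots$ which is finite or
tends to $+\infty$. Its \emph{pieces} are the intervals $[t_i,t_{i+1})$, where
$t_{i+1}=+\infty$ if $t_i$ is the last term.

A \emph{state-trajectory} of $\Sigma$ with \emph{switching times} $(t_i)$ is a
map $t\mapsto(q(t),x(t))$ on $T$ such that, on each piece $[t_i,t_{i+1})$, the
mode $q(t)$ has a constant value $q_i$ and
\[
 \dot x(t)=A_{q_i}x(t)+a_{q_i},\qquad x(t_i)\in\X_{q_i,0}.
\]
Consecutive modes may coincide. The \emph{output} of the trajectory is
$y(t)=C_{q(t)}x(t)+c_{q(t)}$, and $B(\Sigma)$ is the set of all outputs of
$\Sigma$.\footnote{We follow equation (1) of \citet{WPP}. Their Definition~4
omits $c_q$ from the readout map. The proofs below apply to either reading.}
\end{Definition}

\begin{Definition}[Realization, dimension, minimality]
The system $\Sigma$ is a \emph{realization} of $f:T\to\R^p$ if $f\in B(\Sigma)$.
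Its \emph{dimension} is $\dim\Sigma=(|Q|,n)$, where $n=\sum_q n_q$ for linear
$\Sigma$ and $n=\sum_q(n_q+1)$ for affine $\Sigma$. Dimensions are compared
componentwise. A realization $\Sigma$ of $f$ is \emph{minimal} if
$\dim\Sigma\le\dim\Sigma'$ for every \PWL\ realization $\Sigma'$ of $f$.
\end{Definition}

\section{Realization theory of PWLs}
\label{sect:real}

\subsection{Minimality}
\label{sect:min}

We begin with the one-mode systems which appear in the theorem.

\begin{Definition}[Linear system with state jumps]
An \LSSJ\ is a linear \PWL\ with one mode, written $\Sigma=(n,C,A,\X_0)$. It is
\emph{observable} if the rows of the matrices $CA^k$, $k\in\N$, span
$\R^{1\times n}$. It is \emph{span-reachable from} $S\subseteq\X_0$ if the
vectors $A^kx_0$, $k\in\N$, $x_0\in S$, span $\R^n$. It is \emph{span-reachable}
if this holds for $S=\X_0$.
\end{Definition}
By the Cayley--Hamilton theorem one may restrict to $k<n$, so observability and
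span-reachability agree with Definition~9 of \citet{WPP}.

\begin{Example}[Assertion (C) fails]
\label{ex}
Let $e_1,e_2$ be the standard basis of $\R^2$, and consider the \LSSJ\ with
\[
 n=2,\qquad C=\begin{bmatrix}1&0\end{bmatrix},\qquad
 A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad \X_0=\{e_1,e_2\}.
\]
It is span-reachable because $\X_0$ is a basis, and observable because $C=e_1^T$
and $CA=e_2^T$. The trajectory $x\equiv e_1$ shows that it realizes $f\equiv1$.
It is not a minimal realization of $f$, since $f$ is also realized by the \LSSJ\
with $n=1$, $C=1$, $A=0$ and $\X_0=\{1\}$.
\end{Example}

\begin{Theorem}[Minimality]
\label{theo:min}
Let $f:T\to\R^p$ have a \PWL\ realization.
\begin{enumerate}
\item[(i)] There is a minimal \PWL\ realization of $f$ which is a span-reachable
and observable \LSSJ.
\item[(ii)] Let $\Sigma$ be an \LSSJ, and let $x$ be any state-trajectory of
$\Sigma$ with output $f$ and switching times $(t_i)$. Then $\Sigma$ is a minimal
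realization of $f$ if and only if it is observable and span-reachable from
$\{x(t_i)\}_i$.
\end{enumerate}
\end{Theorem}

Part (i) is assertion (A). Since $\{x(t_i)\}_i\subseteq\X_0$, part (ii) implies
(B), and it gives (C) whenever $x$ uses every initial state.

The proof rests on one vector space. Call $f$ \emph{piecewise-analytic} if it is
analytic on each piece of some time event sequence (one-sidedly at the left
endpoint). Then $\partial f$ exists on all of $T$ and is analytic on the same
pieces.

\begin{Definition}[Observation space]
For piecewise-analytic $f$, put
\[
 W_f=\Span\{\partial^kf_r\mid k\in\N,\ r=1,\ldots,p\}.
\]
\end{Definition}
Thus $W_f$ is the smallest $\partial$-invariant space of functions $T\to\R$
which contains the components of $f$.

\begin{Proposition}[Lower bound]
\label{prop:lower}
If $f$ is realized by a \PWL\ of dimension $(|Q|,n)$, then $f$ is
piecewise-analytic and $\dim W_f\le n$.
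\end{Proposition}
\begin{proof}
Take a state-trajectory with output $f$. For each mode $q$, put $\chi_q(t)=1$
and $x_q(t)=x(t)$ when $q(t)=q$, and put $\chi_q(t)=0$ and
$x_q(t)=0\in\R^{n_q}$ otherwise. These functions are analytic on each piece of
the trajectory, and on all of $T$ we have
\[
 \partial\chi_q=0,\qquad \partial x_q=A_qx_q+a_q\chi_q,\qquad
 f=\sum_{q\in Q}(C_qx_q+c_q\chi_q).
\]
So $f$ is piecewise-analytic, and the $\chi_q$ together with the components of
the $x_q$ span a $\partial$-invariant space containing $W_f$. For a linear
system the $\chi_q$ can be left out. In either case there are $n$ spanning
functions.
\end{proof}

\begin{Proposition}[A basis is a state-trajectory]
\label{prop:basis}
If $f$ is piecewise-analytic and $m=\dim W_f<+\infty$, then $f$ is realized by
an \LSSJ\ of dimension $(1,m)$.
\end{Proposition}
\begin{proof}
Let $f$ be analytic on the pieces of $(t_i)$, and let $z=(z_1,\ldots,z_m)^T$
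list a basis of $W_f$. The components of $\partial z$ and of $f$ lie in $W_f$,
so there are constant matrices $A$ and $C$ with
\[
 \partial z=Az,\qquad f=Cz.
\]
On each piece $z$ is analytic, so there $\dot z=Az$. Hence $z$ is a
state-trajectory of $(m,C,A,\{z(t_i)\}_i)$ with output $f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:min}]
Put $m=\dim W_f$. By Proposition~\ref{prop:lower}, $m$ is finite and every
realization of $f$ has dimension at least $(1,m)$. By
Proposition~\ref{prop:basis}, an \LSSJ\ attains this bound. So a minimal
realization which is an \LSSJ\ exists, and (i) will follow from (ii). Moreover,
an \LSSJ\ realization $\Sigma=(n,C,A,\X_0)$ is minimal exactly when $n=m$.

For (ii), let $O\subseteq\R^{1\times n}$ be the span of the rows of all $CA^k$.
Let $\Phi$ be the linear map which sends $v\in\R^{1\times n}$ to the function
$t\mapsto vx(t)$. Since $\partial^kf=CA^kx$, we have
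\[
 W_f=\Phi(O),\qquad\text{and so}\qquad m\le\dim O\le n.
\]
Therefore $m=n$ if and only if $O=\R^{1\times n}$ and $\Phi$ is injective. The
first condition is observability. For the second, note that on $[t_i,t_{i+1})$,
\[
 vx(t)=\sum_{k\ge0}vA^kx(t_i)\,\frac{(t-t_i)^k}{k!}.
\]
Thus $\Phi(v)=0$ exactly when $v$ annihilates all the vectors $A^kx(t_i)$. So
$\Phi$ is injective exactly when these vectors span $\R^n$.
\end{proof}

\subsection{Existence of a realization}

The two propositions also give Theorem~2 of \citet{WPP}. Let $f$ be analytic on
the pieces of some time event sequence. Delete from it every positive term near
which $f$ is analytic. What remains is the time event sequence $(s_l)$ of
\emph{points of non-analyticity} of $f$, and $f$ is analytic on its pieces too.

\begin{Definition}[Hankel-matrix]
The matrix $H_f$ has the entry $\partial^{k+j}f_r(s_l)$ in row $(k,r)$ and
column $(j,l)$, for $k,j\in\N$ and $r=1,\ldots,p$. Its rank is the dimension of
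the span of its columns.
\end{Definition}

\begin{Theorem}[Existence]
\label{theo:ex}
A function $f:T\to\R^p$ has a \PWL\ realization if and only if it is
piecewise-analytic and $\Rank H_f<+\infty$. In that case a minimal \LSSJ\
realization, of dimension $(1,\Rank H_f)$, can be read off from $H_f$.
\end{Theorem}
\begin{proof}
Let $f$ be piecewise-analytic. Every $g\in W_f$ is analytic on each piece of
$(s_l)$, so the linear map $g\mapsto(\partial^jg(s_l))_{j,l}$ is injective on
$W_f$. It sends $\partial^kf_r$ to row $(k,r)$ of $H_f$, and so identifies $W_f$
with the row space. Row rank and column rank both equal the supremum of the
sizes of the nonsingular square submatrices. Hence $\dim W_f=\Rank H_f$, and
Propositions~\ref{prop:lower} and~\ref{prop:basis} give the criterion and the
minimal dimension.

To read off the system of Proposition~\ref{prop:basis}, choose a basis among the
rows of $H_f$. For each basis row $(k,r)$, the coordinates of row $(k+1,r)$ in
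this basis form the corresponding row of $A$. The coordinates of the rows
$(0,r)$ form $C$. The initial state $z(s_l)$ consists of the entries of the
basis rows in column $(0,l)$.
\end{proof}

\subsection{Minimality for the set of all outputs}

Finally, we minimize a system while keeping all its outputs. Here no initial
state is unused, and the original characterization is correct.

\begin{Theorem}[Minimality for all outputs]
\label{theo:beh}
Let $\Sigma$ be a \PWL.
\begin{enumerate}
\item[(i)] There is a span-reachable and observable \LSSJ\ $\Sigma_m$ such that
$B(\Sigma_m)=B(\Sigma)$ and $\dim\Sigma_m\le\dim\Sigma'$ for every \PWL\
$\Sigma'$ with $B(\Sigma')\supseteq B(\Sigma)$.
\item[(ii)] If $\Sigma$ is an \LSSJ, then $\dim\Sigma=\dim\Sigma_m$ if and only
if $\Sigma$ is span-reachable and observable.
\end{enumerate}
\end{Theorem}
\begin{proof}
Call an output \emph{switch-free} if it comes from a trajectory whose only
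switching time is $t_0=0$. Let $J=\{(q,x_0)\mid q\in Q,\ x_0\in\X_{q,0}\}$, and
let $F(\sigma,\cdot)$ be the switch-free output of $\Sigma$ starting from
$\sigma\in J$. Say that a \PWL\ realizes $F$ if it realizes every
$F(\sigma,\cdot)$.

Regard $F$ as one function on $J\times T$, a disjoint union of time axes, with
$\partial$ acting on the time variable. A trajectory producing $F$ is a choice
of one state-trajectory on each axis. The proofs in \S\ref{sect:min} use only
identities on individual pieces and linear relations between functions. They
therefore apply to $F$ unchanged, with $i$ running over the pieces of all axes.

(i) Since $\Sigma$ realizes $F$, the space $W_F$ is finite-dimensional. Carry
out the construction of Proposition~\ref{prop:basis} with one piece on each
axis. It gives a minimal realization $\Sigma_m=(m,C,A,\{z(\sigma,0)\}_{\sigma\in
J})$ of $F$, which is span-reachable and observable by
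Theorem~\ref{theo:min}(ii). Every $\Sigma'$ with $B(\Sigma')\supseteq B(\Sigma)$
realizes $F$, so $\dim\Sigma_m\le\dim\Sigma'$.

The switch-free outputs of $\Sigma_m$ are $Ce^{At}z(\sigma,0)=F(\sigma,t)$, the
same as those of $\Sigma$. By definition, $y$ is an output of a \PWL\ exactly
when, on each piece $[t_i,t_{i+1})$ of some time event sequence,
$y(t)=g_i(t-t_i)$ for a switch-free output $g_i$. Hence $B(\Sigma_m)=B(\Sigma)$.

(ii) The equality $\dim\Sigma=\dim\Sigma_m$ says that $\Sigma$ is a minimal
realization of $F$. The trajectories which define $F$ use every initial state of
$\Sigma$, so the claim is Theorem~\ref{theo:min}(ii) for $F$.
\end{proof}

\section{Conclusions}

For a realizable output $f$, the minimal \PWL\ dimension is $(1,\dim W_f)$, and
any basis of $W_f$ is a state-trajectory of a minimal realization. This proves
the minimality theorem of \citet{WPP}, apart from one implication which is false
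as stated. That implication holds if span-reachability is taken from the initial
states which $f$ uses, or if minimality refers to the set of all outputs.

\end{document}
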